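# Efficient formal language identification: Superset queries vs. characteristic samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Zilles proved that an indexable class of recursive languages is learnable with extra superset queries exactly if it is conservatively learnable from positive data. Their simulation may need exponentially many queries, so it does not tell whether the two models agree on what can be learned efficiently.

We show that they agree in the amount of information needed. A class is learnable with polynomially many extra superset queries, each negative answer having a short counterexample, if and only if some conservative learner identifies it from positive data with characteristic samples of polynomial length. For a finite class $\mathcal C$ with characteristic samples of $t$ words, $16\,t\ln|\mathcal C|$ queries suffice. This is optimal up to a constant factor.

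Running time behaves differently. For languages of exponential growth, conservative learning in polynomial time and data yields a query learner that never errs and runs in expected polynomial time. Under a standard hardness assumption, the two deterministic models coincide for such languages. If one-way functions exist, the growth condition cannot be dropped.

## 1 Introduction

The two classical models of language identification have their own measures of efficiency. In Angluin's model [3], one counts queries. In Gold's model [12], one asks for a short *characteristic sample*, a set of examples whose presence in the data guarantees a correct hypothesis. This criterion, due to Gold [13] and de la Higuera [20], is a standard one in grammatical inference, see [9].

Lange and Zilles [23] connected the two models. They allowed a learner to ask superset queries about languages outside the target class, and proved that such *extra* superset queries are exactly as powerful as conservative inference from positive data. Further characterizations followed in [24]. Efficiency was deliberately left aside. In the present paper, we ask whether the two measures of efficiency match as well.

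One direction rests on a familiar idea: the counterexamples needed by a query learner form a characteristic sample, see Goldman and Mathias [14] and [20]. The difficulty lies in the converse. A characteristic sample is chosen with knowledge of the target, whereas a query learner has to find the relevant words itself. The simulation in [23] searches for a text word by word, which takes exponentially many queries even for singleton languages. Querying the successive hypotheses of the Gold-style learner is no better. For the lexicographic initial segments of $\{a,b\}^n$, a single example is characteristic, but every learner from text can be driven through $2^n$ hypotheses.

Nevertheless, the converse holds. Every conservative learner can be turned into a query learner which identifies each target having a characteristic sample of length $m$ with $O(m^3)$ queries. It needs neither $m$, nor counterexamples, nor a method for constructing the samples. The reason is a symmetry: of two distinct languages, at least one misses a word from the sample of the other. Averaging over all pairs of remaining candidates produces a query that eliminates many of them, whatever the answer. Thus the theorem of Lange and Zilles holds with polynomial bounds on both sides.

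We then bound the running time, too. Here the simulation uses random bits and a satisfiability oracle. A target of exponential growth can itself serve as that oracle. For sparse targets the equivalence fails if one-way functions exist. Finally, removing the random bits unconditionally would prove a new circuit lower bound.

Polynomial query complexity has been characterized before, by certificates for concepts that need not belong to the class or for arbitrary ways of answering queries [18, 19, 5], and by the existence of a good query for every subclass [17]. Our condition concerns only positive samples for the members of the class. The symmetry above is the *no-clash* condition of machine teaching [10]. Mousawi and Zilles [25] related it to positive characteristic samples and to Angluin's tell-tales [1]. To our knowledge, it has not been used to bound the number of superset queries. Our randomized learner borrows from Bshouty et al. [7], who sample consistent hypotheses with an NP oracle and simulate that oracle by subset and superset queries together, and from Cai's proof of $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [8].

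## 2 Notions and Notations

Fix a finite alphabet $\Sigma\supseteq\{a,b\}$. Words are ordered by length and then lexicographically. Tuples $\langle\cdots\rangle$ are coded as words with linear overhead. The *length* of a finite set $T$ of words is $\|T\|=\sum_{w\in T}(|w|+1)$. Polynomials are assumed non-decreasing, and $\subset$ denotes proper inclusion.

Indices are binary strings. A *hypothesis space* is a family $(H_c)$ of languages for which '$w\in H_c$' is decidable. It is *efficient* if this takes time polynomial in $|c|+|w|$. A target class $\mathcal C$ consists of non-empty languages and comes with an *indexing* $(L_i)$, that is, a hypothesis space enumerating exactly $\mathcal C$. We put $\mathit{size}(L)=\min\{|i| : L_i=L\}$. In examples, all ill-formed indices denote one fixed member of the class. Learners may use any hypothesis space comprising $\mathcal C$.

An *inductive inference machine* (IIM) $M$ is a total computable map from finite sequences of words, the empty one included, to indices. It identifies $L$ in the limit if its outputs stabilize on an index of $L$ along every text (enumeration) of $L$. It is *conservative* for $\mathcal C$ if, for all $L\in\mathcal C$ and all sequences $\sigma,\tau$ of words from $L$,
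$$\mathit{content}(\sigma\tau)\subseteq H_{M(\sigma)}\quad\text{implies}\quad M(\sigma\tau)=M(\sigma).$$
A finite set $T\subseteq L$ is a *characteristic sample* for $L$ if $H_{M(\sigma)}=L$ whenever $T\subseteq\mathit{content}(\sigma)\subseteq L$.

We write $\mathcal C\in$ *poly-LimTxt* if some IIM identifies every $L\in\mathcal C$ in the limit and has a characteristic sample for $L$ of length polynomial in $\mathit{size}(L)$. If the IIM is also conservative, then $\mathcal C\in$ *poly-ConsvTxt*.

A *query learner* is an algorithm that asks finitely many queries and then outputs one index, which must describe the target $L$. Unless stated otherwise, queries are restricted extra superset queries. The learner names a language $Q$ of its hypothesis space and is told only whether $L\subseteq Q$. The words in $L\setminus Q$ are the *counterexamples* to $Q$.

The *cost* of a run is the number of queries plus, for each answer 'no', the length of a shortest counterexample. We write $\mathcal C\in$ *poly-xSupQ* if some query learner identifies every $L\in\mathcal C$ at a cost polynomial in $\mathit{size}(L)$. Word lengths have to be charged in both models: the languages $\{a^{2^n}\}$, with $n$ indexed in unary, need few queries but have no short samples.

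A *circuit query of order $n$* is a language $D\cup\Sigma^{>n}$, where $D\subseteq\Sigma^{\le n}$ is given by a Boolean circuit. Circuit queries can be added to any hypothesis space, and this preserves efficiency. A membership query for $w$ is simulated by the circuit query $\Sigma^*\setminus\{w\}$.

**Proposition 1** *If a circuit query $Q$ of order $n\ge1$ is answered 'no', then a counterexample can be found with $O(n)$ further circuit queries of order $n$.*

*Proof.* For $z\in\Sigma^{\le n}$, the query $Q\cup\{y : y>z\}$ is answered 'no' iff the least counterexample is at most $z$. Use binary search. □

## 3 Comparison results for finite classes

We begin with finite classes, where computability plays no role and tight bounds can be given. Let $2\le|\mathcal C|<\infty$. We compare three quantities.

- $q(\mathcal C)$ is the least number of queries that suffices for every target in $\mathcal C$.
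- $t(\mathcal C)$ is the least $t$ for which there are sets $T_L\subseteq L$ of at most $t$ words, $L\in\mathcal C$, such that $T_L\subseteq L'$ and $T_{L'}\subseteq L$ imply $L=L'$.
- $\beta(\mathcal C)$ is the least $\beta$ such that, for every $V\subseteq\mathcal C$ with $|V|\ge2$, some word of $\bigcup V$ is missing from at least $|V|/\beta$ members of $V$.

The number $t(\mathcal C)$ is the positive no-clash teaching dimension [10]. It is also the least number of words in characteristic samples for $\mathcal C$. Indeed, characteristic samples satisfy the condition, as one sees by feeding $T_L\cup T_{L'}$ to the IIM. Conversely, an IIM may output the unique $L$ with $T_L\subseteq\mathit{content}(\sigma)\subseteq L$ whenever there is one.

A large $\beta(\mathcal C)$ means that some subclass resembles the co-singletons of a large set. The next theorem shows that, up to a factor of order $\ln|\mathcal C|$, this is the only obstacle in either model.

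**Theorem 2** *$\beta(\mathcal C)/4\le t(\mathcal C)\le q(\mathcal C)\le4\beta(\mathcal C)\ln|\mathcal C|$. In particular,*
$$\max\{t(\mathcal C),\log_2|\mathcal C|\}\ \le\ q(\mathcal C)\ \le\ 16\,t(\mathcal C)\ln|\mathcal C|.$$

*Proof.* Write $t$, $q$, $\beta$ for the three quantities. Since answers are single bits, $q\ge\log_2|\mathcal C|$.

First, let $|V|\ge2$ and draw $L,L'\in V$ independently and uniformly. With probability at least $1/2$ they differ, and then $T_L\not\subseteq L'$ or $T_{L'}\not\subseteq L$. By symmetry, $\Pr[T_L\not\subseteq L']\ge1/4$. So for some fixed $L$, a quarter of the members of $V$ miss a word of $T_L$. One word of $T_L$ is therefore missing from at least $|V|/(4t)$ members. Hence $\beta\le4t$.

Second, take an optimal query learner. Let $T_L$ contain one counterexample for each negative answer on the target $L$. If $T_L\subseteq L'$ and $T_{L'}\subseteq L$, then by induction the runs on $L$ and $L'$ receive the same answers, so $L=L'$. Hence $t\le q$.

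Third, put $\varepsilon=1/(4\beta)\le1/4$. Let $V$ be the set of languages consistent with the answers so far, and suppose $|V|\ge2$. Call a word *common* if it is missing from fewer than $\varepsilon|V|$ members of $V$. Let $W$ be the set of members containing only common words. If $|W|>|V|/2$, then $|W|\ge2$, and some word of $\bigcup W$ is missing from at least $|W|/\beta>\varepsilon|V|$ members. This is impossible.

So at least half of the members contain a word that is not common. Pick one such word from each, and let $Y$ be the resulting set. If some $y\in Y$ lies in at least $\varepsilon|V|$ members, put $E=\{y\}$. Otherwise, add words of $Y$ to an initially empty set $E$ until at least $\varepsilon|V|$ members meet $E$. Then fewer than $2\varepsilon|V|$ members do so.

In both cases, the fraction of $V$ meeting $E$ lies in $[\varepsilon,1-\varepsilon]$. Either answer to the query $\Sigma^*\setminus E$ thus eliminates at least a fraction $\varepsilon$ of $V$. After $k$ queries, $1\le|\mathcal C|e^{-\varepsilon k}$, so $k\le4\beta\ln|\mathcal C|$. □

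The product in the upper bound cannot be avoided. The following construction extends the random tournaments which Simon [26] used to separate two teaching models.

**Theorem 3** *There is an $N_0$ such that, for all $t\ge1$ and $N\ge\max\{N_0,t^3\}$, some class $\mathcal C$ of $N$ languages has $t(\mathcal C)\le t$ and $q(\mathcal C)>\frac t2\log_2N$. The lower bound persists if counterexamples are supplied.*

*Proof.* Let $X$ be the union of disjoint sets $T_1,\dots,T_N$ of $t$ words each. Start with $L_1=\dots=L_N=X$. Independently for each pair $i<j$, choose a uniform word of $T_i\cup T_j$. Remove it from $L_j$ if it lies in $T_i$, and from $L_i$ otherwise. The languages are distinct, and the sets $T_i$ witness $t(\mathcal C)\le t$.

Let $k=\lfloor\frac t2\log_2N\rfloor$ and fix $P\subseteq X$ with $|P|=k$. For large $N$, at least $N/2$ indices $j$ satisfy $T_j\cap P=\emptyset$. For these $j$, the events $P\subseteq L_j$ are independent. As $1-u/2\ge2^{-u}$ on $[0,1]$, each has probability
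$$\prod_i\Big(1-\frac{|P\cap T_i|}{2t}\Big)\ge2^{-k/t}\ge N^{-1/2}.$$
The probability that fewer than two of them occur is at most $N(1-N^{-1/2})^{N/2-1}\le Ne^{1-\sqrt N/2}$. There are at most $(Nt)^k=\exp(O(N^{1/3}\log^2N))$ sets $P$. So, for some outcome, every set of at most $k$ words of $X$ is contained in two of the languages.

Now answer a query $Q$ with 'yes' if $X\subseteq Q$, and otherwise with 'no' and a word of $X\setminus Q$. After $k$ queries, two languages are still consistent with all replies. □

## 4 Learning with polynomially many extra queries

Theorem 2 does not apply directly to infinite classes. The learner knows no bound on the size of the target and cannot decide the equivalence of indices. Moreover, short characteristic samples need not be computable, cf. [11]. We therefore search through all samples, most of which are not characteristic for anything.

A *sample system* consists of a hypothesis space $(H_c)$ and a computable map assigning to each index $c$ an explicitly listed finite set $T_c$.

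- The *weight* of $c$ is $|c|+\|T_c\|$.
- The index $c$ is *admissible* if $T_c\subseteq H_c$.
- Admissible indices $c,d$ are *compatible* if $T_c\subseteq H_d$ and $T_d\subseteq H_c$.
- An admissible index $c$ is a *key* for $L$ if $H_d=L$ for every $d$ compatible with $c$. In particular, $H_c=L$.

We write $\mathcal C\in$ *poly-Key* if, in some sample system, every $L\in\mathcal C$ has a key of weight polynomial in $\mathit{size}(L)$. Nothing is required of the other indices. This is a quantitative relative of the tell-tale characterizations in [1, 28].

To *test* an admissible index $c$, a query learner asks membership queries for the words of $T_c$. If all of them belong to the target, it asks the query $H_c$. The index *passes* if this last query is asked and answered 'yes'.

**Lemma 4** *Let $c^*$ be a key for the target $L$, and let $c$ be admissible.*

*(a) $c$ passes iff it is compatible with $c^*$. In that case $H_c=L$.*

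*(b) If the test asks $H_c$ and the answer is 'no', then $T_{c^*}$ contains a counterexample.*

*Proof.* If $c$ passes, then $T_c\subseteq L=H_{c^*}$ and $T_{c^*}\subseteq L\subseteq H_c$. Conversely, if $c$ is compatible with $c^*$, then $T_c\subseteq L=H_c$, so $c$ passes. In (b), we have $T_c\subseteq H_{c^*}$ while the two indices are not compatible. Hence $T_{c^*}\not\subseteq H_c$. □

The next lemma provides either a useful test or a useful query.

**Lemma 5** *Let $m\ge1$, and let $V\neq\emptyset$ be a set of admissible indices of weight at most $m$. Let $\mu(x)$ be the fraction of $d\in V$ with $x\notin H_d$. Suppose $\mu(x)\le1/(8m)$ for all $x\in Q\cap\Sigma^{\le m}$. If fewer than half of the pairs in $V\times V$ are compatible, then $T_c\not\subseteq Q$ for at least one eighth of all $c\in V$.*

*Proof.* Draw $c,d\in V$ independently and uniformly. By symmetry, $\Pr[T_c\not\subseteq H_d]>1/4$. Each $T_c$ consists of at most $m$ words of $\Sigma^{\le m}$. So for fixed $c$ with $T_c\subseteq Q$, we have $\Pr_d[T_c\not\subseteq H_d]\le\sum_{x\in T_c}\mu(x)\le1/8$. Hence $1/4<\Pr[T_c\not\subseteq Q]+1/8$. □

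We can now prove the main result.

**Theorem 6** *poly-xSupQ $=$ poly-ConsvTxt $=$ poly-Key*

*Proof.* '*poly-ConsvTxt* $\subseteq$ *poly-Key*': Let $M$ be a suitable conservative IIM with hypothesis space $(H'_j)$. Code finite sequences of words as binary strings with linear overhead, letting ill-formed strings denote the empty sequence. If $c$ codes $\sigma$, put $T_c=\mathit{content}(\sigma)$ and $H_c=H'_{M(\sigma)}$.

Let $T$ be a characteristic sample for $L\in\mathcal C$, and let $c^*$ code a repetition-free listing $\tau$ of $T$. Then $H_{c^*}=L$, and $c^*$ is admissible of weight $O(\|T\|+1)$.

Suppose $c$ codes $\sigma$ and is compatible with $c^*$. Then $\mathit{content}(\sigma\tau)$ is contained in both $L$ and $H'_{M(\sigma)}$. Conservativeness gives $M(\sigma\tau)=M(\sigma)$. Since $\sigma\tau$ contains $T$, this hypothesis describes $L$. So $H_c=L$, and $c^*$ is a key.

'*poly-Key* $\subseteq$ *poly-xSupQ*': The learner works in stages $m=1,2,4,\dots$. In stage $m$, it lets $V$ be the set of admissible indices of weight at most $m$. It repeats the following round until $V$ is empty.

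> (i) If some $c\in V$ is compatible with at least half of $V$, test $c$. If $c$ passes, output $c$ and stop. Otherwise delete from $V$ all indices compatible with $c$.
>
> (ii) If there is no such $c$, ask the circuit query $Q=\{x\in\Sigma^{\le m} : \mu(x)\le1/(8m)\}\cup\Sigma^{>m}$, where $\mu$ refers to the current set $V$. On 'yes', delete all $d$ with $T_d\not\subseteq Q$. On 'no', find a counterexample $x$ by Proposition 1 and delete all $d$ with $x\notin H_d$.

All steps are effective. A round that does not stop the learner deletes at least a fraction $1/(8m)$ of $V$. For the answer 'yes' in (ii) this is Lemma 5, and in the other cases it holds by construction. Initially $|V|<2^{m+1}$, so the stage has $O(m^2)$ rounds of $O(m)$ queries each.

Let $c^*$ be a key for the target $L$, of weight at most $m^*$, where $m^*\ge1$. By Lemma 4(a), any output is correct, and (i) never deletes $c^*$. Neither does (ii). After 'yes' we have $T_{c^*}\subseteq L\subseteq Q$, and after 'no' we have $x\in L=H_{c^*}$. So $V$ cannot become empty in a stage $m\ge m^*$, and the learner stops in a stage $m<2m^*$.

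It asks $O((m^*)^3)$ queries in total. By Lemma 4(b), and since all other queries are circuit queries of order at most $m$, every negative answer has a counterexample of length at most $2m^*$.

'*poly-xSupQ* $\subseteq$ *poly-ConsvTxt*': As in [23], we answer queries from the data and intersect the languages answered 'yes'. Some care is needed, since the simulated learner may run for very long, or forever, on a short sample.

Let $A$ be a query learner with cost bound $p$. Its run on $L_i$ can be computed from $i$, because a query is answered 'no' iff it has a counterexample of length at most $p(|i|)$. Hence there is a computable non-decreasing function $g$ such that $A$ halts within $g(s)$ steps on all targets of size at most $s$.

For a finite set $S$, let $\mathit{run}(S)$ be the computation of $A$ in which a query $Q$ is answered 'yes' iff $S\subseteq Q$. If it halts, let $R_S$ be the intersection of its hypothesis with all queries answered 'yes'. Define a hypothesis space by
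$$G_S=S\cup\{w : \mathit{run}(S)\text{ halts within }g(|S|+|w|)\text{ steps and }w\in R_S\}.$$
The IIM $M$ starts with $G_\emptyset$. It keeps its hypothesis as long as this contains all words seen. Otherwise it switches to $G_S$, where $S$ is the set of all words seen. Thus $M$ is conservative, and its hypothesis on $\sigma$ is always some $G_S$ with $S\subseteq\mathit{content}(\sigma)\subseteq G_S$.

Let $L\in\mathcal C$ and $s=\mathit{size}(L)$. Let $P$ consist of the first $s$ words of $L\cap\Sigma^{<s}$, or of all of them if there are fewer. Let $T$ consist of $P$ and a shortest counterexample for each negative answer in the true run of $A$ on $L$. Then $\|T\|\le s^2+p(s)$. To see that $T$ is characteristic, it suffices to show that $S\subseteq L$ and $T\subseteq G_S$ imply $G_S=L$.

First, $\mathit{run}(S)$ is the true run. Otherwise, consider the first query $Q$ answered differently. Since $S\subseteq L$, it is answered 'yes' in $\mathit{run}(S)$ and 'no' in the true run. The former gives $G_S\subseteq Q$, and the latter gives $T\not\subseteq Q$, a contradiction. So $\mathit{run}(S)$ halts within $g(s)$ steps, $R_S=L$, and $G_S\subseteq L$.

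Second, assume $w\in L\setminus G_S$. Then $\mathit{run}(S)$ takes more than $g(|S|+|w|)$ steps, so $|S|+|w|<s$. As $P\subseteq G_S$, we have $w\notin P$. Therefore $P$ consists of $s$ words, none longer than $w$. Since $|S|<s$, some $u\in P$ lies in $G_S\setminus S$. But then $\mathit{run}(S)$ halts within $g(|S|+|u|)\le g(|S|+|w|)$ steps, a contradiction. □

Many results in grammatical inference construct their characteristic samples explicitly, for instance Angluin's for the $k$-reversible languages with fixed $k$ [2]. In this situation conservativeness need not be assumed.

**Corollary 7** *(a) Suppose some IIM has characteristic samples $T_i$ for the languages $L_i$ which are computable from $i$ and have length polynomial in $|i|$. Then $\mathcal C\in$ poly-xSupQ $=$ poly-ConsvTxt.*

*(b) If learners and hypothesis spaces need not be computable, then poly-xSupQ, poly-ConsvTxt, and poly-LimTxt coincide.*

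*Proof.* (a) Use the sample system $(L_i,T_i)$. If $i$ and $j$ are compatible, the hypothesis of the IIM on a listing of $T_i\cup T_j$ describes both $L_i$ and $L_j$. So every $i$ is a key for $L_i$, and Theorem 6 applies.

(b) Choose a short characteristic sample $T_i$ for each $i$, and carry out the same constructions non-effectively. □

For computable learners in general, conservativeness cannot be omitted from Theorem 6.

**Theorem 8** *poly-xSupQ $\subset$ poly-LimTxt*

*Proof.* The inclusion follows from Theorem 6. Let $(\varphi_e)$ be a standard numbering of the partial recursive functions of two arguments, in which every computation takes at least one step. Write numbers in unary. Put
$$U_{e,n}=\{\langle e,n,w\rangle : w\in\{a,b\}^n\text{ or }w=b^y\text{ for some }y>n\}.$$
If $\varphi_e(e,n)$ halts after exactly $z$ steps and lists a set $S\subset\{a,b\}^n$, define $W_{e,n}$ in the same way with $S$ in place of $\{a,b\}^n$, and give it the index $(e,n,z)$. All other triples $(e,n,z)$ are indices of $U_{e,n}$.

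An IIM reads $e$ and $n$ from the data and runs $\varphi_e(e,n)$ for as many steps as the longest word seen has letters. If it finds that $W_{e,n}$ exists and contains the data, it outputs the index of $W_{e,n}$. Otherwise it outputs $(e,n,0)$. The word $\langle e,n,b^{n+z}\rangle$ forms a characteristic sample for $W_{e,n}$. For $U_{e,n}$, take $\langle e,n,w\rangle$ with $w\in\{a,b\}^n$, chosen outside $S$ if $W_{e,n}$ exists. So the class is in *poly-LimTxt*.

Suppose a query learner identifies the class at polynomial cost. As in the proof of Theorem 6, we can compute its run on $U_{e,n}$ and the least counterexample for each negative answer. Let $f(e,n)$ list those $w\in\{a,b\}^n$ for which $\langle e,n,w\rangle$ is among these counterexamples. Choose $e$ with $\varphi_e=f$. For large $n$ the list has fewer than $2^n$ words, so $W_{e,n}$ exists. It is a proper subset of $U_{e,n}$ and contains all the chosen counterexamples. Both targets therefore produce the same answers, a contradiction. □

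## 5 Learning in polynomial time

We now require efficient hypothesis spaces and replace the prefix *poly* by *P* if, in addition, the relevant computation takes polynomial time.

- For *P-ConsvTxt*, the IIM runs in time polynomial in the length of its input. This is conservative identification from text in polynomial time and data.
- For *P-Key*, the set $T_c$ is computable in time polynomial in $|c|$.
- For *P-xSupQ*, the query learner runs in time polynomial in $\mathit{size}(L)$.

*ZP-xSupQ* is defined like *P-xSupQ*, except that the learner may toss coins. It must never output a wrong hypothesis, and its expected cost and time must be polynomial.

Call $\mathcal C$ *rich* if there is a polynomial $r$ such that, for all $L\in\mathcal C$ and all $\ell$, the language $L$ has at least $2^\ell$ words of length at most $r(\mathit{size}(L)+\ell)$. Examples are the languages of patterns with at least one variable, and any class of regular languages of exponential growth indexed by deterministic automata.

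We use the following result of Bellare, Goldreich, and Petrank [6]. Given a satisfiable circuit, a probabilistic polynomial-time algorithm with a SAT oracle either reports failure, with probability at most a constant below 1, or outputs a uniformly distributed satisfying assignment. Repetition makes the failure probability exponentially small.

**Theorem 9** *(a) P-xSupQ $\subseteq$ P-ConsvTxt $\subseteq$ P-Key*

*(b) Every class in P-Key has a ZP-xSupQ-learner that uses a SAT oracle.*

*(c) Every rich class in P-Key belongs to ZP-xSupQ.*

*Proof.* (a) Use the third and first parts of the proof of Theorem 6. In the third part, take $g$ to be the polynomial time bound of $A$. Then $(G_S)$ is efficient and $M$ runs in polynomial time. The first part turns a polynomial-time IIM with an efficient hypothesis space into a polynomial-time sample system.

(b) The learner works in stages $m=1,2,3,\dots$. Again, $V$ starts as the set of admissible indices of weight at most $m$. It is now represented by the list of deletion rules applied so far. Stage $m$ consists of $48m(m+3)$ rounds of the following form, with $k=O(m^3)$ fixed below.

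> Draw $c_0,c_1,\dots,c_k$ independently and uniformly from $V$. Test $c_0$. If it passes, output it and stop. Otherwise delete all indices compatible with $c_0$.
>
> Let $\hat\mu(x)$ be the fraction of $j\in\{1,\dots,k\}$ with $x\notin H_{c_j}$. Ask $Q=\{x\in\Sigma^{\le m} : \hat\mu(x)\le1/(12m)\}\cup\Sigma^{>m}$, and process the answer as in step (ii) in the proof of Theorem 6.

Circuits for $Q\cap\Sigma^{\le m}$ and for $V$ can be built in time polynomial in $m$, so the sampler of [6] applies. We enforce its time bound and abandon the stage if it does not return an element of $V$. Every stage thus takes time polynomial in $m$. As before, any output is correct and no key for the target is ever deleted.

Let $c^*$ be a key for $L$ of least weight $m^*$, and consider a stage $m\ge m^*$. Assume first that the sampler never fails. Let $Z$ be $|V|$ while the learner is running, and $0$ once it has stopped.

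Fix $V$ at the start of a round, and define $\mu$ as in Lemma 5. By Hoeffding's inequality, the probability that $|\hat\mu(x)-\mu(x)|>1/(24m)$ for some $x\in\Sigma^{\le m}$ is at most $2|\Sigma|^{m+1}e^{-2k/(24m)^2}$. Choose $k$ so that this is at most $1/2$. Then distinguish two cases.

*Case 1. At least half of the pairs in $V\times V$ are compatible.* The test of $c_0$ reduces $Z$ by an expected fraction of at least $1/2$.

*Case 2. Fewer than half are compatible.* With probability at least $1/2$, all estimates are within $1/(24m)$. Then $\mu(x)\le1/(8m)$ on $Q\cap\Sigma^{\le m}$, and $\mu(x)>1/(24m)$ outside $Q$. Unless the learner stops, the answer 'yes' excludes a fraction $1/8$ of $V$ by Lemma 5, and the answer 'no' excludes a fraction $1/(24m)$.

So each round multiplies the expectation of $Z$ by at most $1-1/(48m)$. At the end of the stage, this expectation is at most $2^{m+1}e^{-(m+3)}<1/4$. Since $c^*\in V$, we have $Z\ge1$ unless the learner has stopped. It therefore stops with probability at least $3/4$. Making the total failure probability of the sampler at most $1/8$ per stage leaves a success probability of at least $5/8$.

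The stages use independent coins, so the probability of reaching stage $m$ decreases geometrically for $m\ge m^*$. Hence the expected time is polynomial in $m^*$. By Lemma 4(b), so is the expected cost.

(c) We simulate the SAT oracle by hashing, cf. [27]. Suppose stage $m$ needs to know whether a circuit $\psi$ with $\ell$ inputs is satisfiable. Put $n=r(m+\ell+1)$. Choose $h:\Sigma^{\le n}\to\{0,1\}^\ell$ from an efficiently computable pairwise independent family, and ask
$$Q=\{x\in\Sigma^{\le n} : \psi(h(x))=0\}\cup\Sigma^{>n}.$$
If $\psi$ is unsatisfiable, the answer is 'yes'. Suppose $\psi(y)=1$ and $m\ge\mathit{size}(L)$. The number of $x\in L\cap\Sigma^{\le n}$ with $h(x)=y$ has mean $\lambda\ge2$ and variance at most $\lambda$. By Chebyshev's inequality it is positive with probability at least $1/2$, and then the answer is 'no'.

By repetition, all oracle calls of such a stage are answered correctly with probability at least $7/8$. So every stage $m\ge m_0=\max\{m^*,\mathit{size}(L)\}$ succeeds with probability at least $1/2$. Wrong oracle answers affect neither the time bound of a stage nor the correctness of an output. The expected time and cost are polynomial in $m_0$. □

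Let (H) be the assumption that, for some $\varepsilon>0$, some language in $\mathrm{DTIME}(2^{O(n)})$ needs SAT-oracle circuits of size $2^{\varepsilon n}$ for all large $n$. Klivans and van Melkebeek [21] showed that (H) yields a generator which stretches $O(\log n)$ bits to $n$ bits in time polynomial in $n$, and whose output no SAT-oracle circuit of size $n$ distinguishes from uniform with advantage above $1/n$.

**Corollary 10** *Assume (H). Then a rich class belongs to P-xSupQ iff it belongs to P-ConsvTxt iff it belongs to P-Key.*

*Proof.* By Theorem 9(a), it suffices to derandomize the learner of Theorem 9(c). Fix a target $L$ and a stage $m\ge m_0$. Whether the stage succeeds on a given coin sequence is decided by a SAT-oracle circuit with $c^*$ built in. It answers circuit queries by SAT calls, using $L=H_{c^*}$, and decides tests by Lemma 4(a). Its size is bounded by a polynomial in $m$ that does not depend on $L$.

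This circuit accepts at least half of all coin sequences, and hence some output of the generator. The deterministic learner runs each stage with all seeds and stops by stage $m_0$. □

It remains to explain the two qualifications in Theorem 9(c). First, richness cannot be dropped.

**Theorem 11** *If one-way functions exist, then P-ConsvTxt $\not\subseteq$ ZP-xSupQ. In particular, P-xSupQ $\subset$ P-ConsvTxt.*

*Proof.* By [15, 16], there are polynomial-time computable functions $F_k:\{0,1\}^n\to\{0,1\}^n$, $k\in\{0,1\}^n$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F_k$, for uniform $k$, from a random function with non-negligible advantage. Identify numbers below $2^n$ with $n$-bit strings. For $j<N<2^n$ and $k,v\in\{0,1\}^n$ with $k\ne0^n$, let
$$L_{N,k,j,v}=\{\langle N,i,F_k(i)\rangle : i<N,\ i\ne j\}\cup\{\langle N,j,v\rangle,\ \langle N,j,v\oplus k\rangle\}.$$
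This is an efficient indexing with indices of length $4n$. An IIM conjectures $\emptyset$ until it has seen two distinct words with the same second component. These reveal an index of the target, which it keeps forever. So the class is in *P-ConsvTxt*.

Suppose $A$ is a *ZP-xSupQ*-learner for the class. We may assume that $A$ asks its hypothesis as its last query. By Markov's inequality there is a polynomial $q=q(n)\ge n$ such that $A$, cut off after $q$ steps, succeeds with probability at least $3/4$ on each target with parameter $n$. From now on $A$ is cut off. Let $n$ be large, and put $N=40q^2$ and $\delta=1/(20q)$. Let $X$ be the set of all $\langle N,i,v\rangle$ with $i<N$ and $v\in\{0,1\}^n$.

For a function $f$, let $B_f=\{\langle N,i,f(i)\rangle : i<N\}$. Consider this experiment: run $A$ with the answers for $B_f$, choose a uniform $z\in X$, and accept if $z$ is missing from some query answered 'yes'.

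Let $f$ be a random function. A fixed language missing more than a fraction $\delta$ of $X$ contains $B_f$ with probability at most $e^{-\delta N}=e^{-2q}$. There are fewer than $2^{q+1}$ indices that $A$ can write. So the experiment accepts with probability at most $2^{q+1}e^{-2q}+q\delta=1/20+o(1)$. It runs in polynomial time, so the bound $1/20+o(1)$ also holds for $f=F_k$ with uniform $k$.

Now choose $k,j,v,z$ independently and uniformly, and consider the run on $B_{F_k}$. Each of the three words $\langle N,j,v\rangle$, $\langle N,j,v\oplus k\rangle$, and $z$ is uniform on $X$ and independent of this run. Fix a counterexample in $B_{F_k}$ for each negative answer. One of these has second component $j$ with probability at most $q/N=o(1)$. So, with probability at least $17/20-o(1)$, all of the following hold:

- the three words lie in every query answered 'yes';
- no fixed counterexample has second component $j$;
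- $k\ne0^n$ and $z\notin L_{N,k,j,v}$.

In this event, all answers are also correct for the target $L_{N,k,j,v}$. Every query answered 'yes' contains $z$, so none of them equals the target, and $A$ fails. Hence $A$ succeeds with probability at most $3/20+o(1)$ on some target, a contradiction. □

Second, proving Corollary 10 without an assumption would require progress in complexity theory. By a result of Korten and Pitassi [22], the conclusion of the next theorem implies that $\mathrm E^{\mathrm{NP}}$ contains a language of exponential circuit complexity. No such lower bound is known.

**Theorem 12** *Suppose every rich class in P-ConsvTxt belongs to P-xSupQ. Then a deterministic polynomial-time algorithm with a SAT oracle, given a circuit defining a linear order on $\{0,1\}^n$, finds its least element.*

*Proof.* For a circuit $D$ defining a relation $\prec$ on $\{0,1\}^n$, let $X_D$ be the set of all $\langle D,e,v,z\rangle$ with $e\in\{0,1\}$, $v\in\{0,1\}^n$, and $z\in\Sigma^*$. For $y\in\{0,1\}^n$, put
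$$K_{D,y}=\{\langle D,0,v,z\rangle\in X_D : v=y\text{ or }y\prec v\}\cup\{\langle D,1,v,z\rangle\in X_D : v\ne y\}.$$
These languages and $\emptyset$ form an efficient hypothesis space. If $\prec$ is a linear order with least element $u$, let $L_D=K_{D,u}$, with index $D$. The component $z$ makes the class of all $L_D$ rich.

An IIM conjectures $\emptyset$ until it sees a word with $e=0$. From then on it conjectures $K_{D,y}$, where $y$ is the $\prec$-least string $v$ seen in such a word. This IIM is conservative, runs in polynomial time, and has the characteristic sample $\{\langle D,0,u,a\rangle\}$ for $L_D$. So there is a deterministic query learner $A$ whose time and cost on $L_D$ are at most $p(|D|)$, for some polynomial $p$.

Given $D$, simulate $A$ for $p(|D|)$ steps. For each query $Q$, use the SAT oracle to search for a word of $X_D\setminus Q$ of length at most $p(|D|)$. If there is none, answer 'yes'. If $\langle D,e,v,z\rangle$ is found, record $v$ and answer 'no'. If $A$ outputs a hypothesis, search for a $v$ such that $\langle D,1,v,a\rangle$ lies outside it, and record this $v$, too.

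Consider a query whose predecessors were all answered correctly for $L_D$. An answer 'yes' to it is correct by the cost bound. An answer 'no' is correct unless the recorded string is $u$. So either $u$ is recorded during the queries, or $A$ outputs $L_D$ and $u$ is recorded at the end. Output the $\prec$-least recorded string. □

## 6 Summary

The table collects the relations between superset queries and Gold-style learning from text.

| Resource bounded | Relation |
|---|---|
| none [23] | *xSupQ* $=$ *ConsvTxt* $\subset$ *LimTxt* |
| queries and examples, finite classes | $t(\mathcal C)\le q(\mathcal C)\le16\,t(\mathcal C)\ln\lvert\mathcal C\rvert$, upper bound tight up to a constant |
| queries and data | *poly-xSupQ* $=$ *poly-ConsvTxt* $\subset$ *poly-LimTxt* |
| also time, rich classes | *P-xSupQ* $\subseteq$ *P-ConsvTxt* $\subseteq$ *ZP-xSupQ*, the first two equal under (H) |
| also time, all classes | *P-xSupQ* $\subset$ *P-ConsvTxt* if one-way functions exist |

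Thus every conservative learner with polynomial characteristic samples yields a query learner of polynomial cost, and every superpolynomial lower bound for extra superset queries rules out such samples. Our queries are generally outside the target class. It remains open for which classes they can be confined to a prescribed formalism, such as finite automata of polynomial size; see [4] for the effect of such restrictions on other types of queries.
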